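# A Sard–Smale Theorem for Equations with Lipschitzian Integrands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smale's form of Sard's theorem requires a Fredholm map of index $k$ to be of class $C^{k+1}$. We show that for two classes of equations depending smoothly on a parameter $\lambda\in\mathbb R^k$, the pointwise nonlinearity need only be Lipschitzian. The first class consists of Hammerstein equations over a finite atomless measure, with a compact, $L_\infty$-valued coupling of class $C^{k+1}$. The second consists of Dirichlet problems $-\operatorname{div}a(\nabla u)+h(\nabla u)+b(\cdot,u,\lambda)=y$ on smooth bounded domains, where $a$ and $h$ are Lipschitzian, $a$ is strongly monotone, and $b$ is smooth with linear growth. When $k\ge1$ we assume that $a,h$ do not depend on the space variable, and that the equation is scalar or the dimension is at most two. In both classes, for a dense set of right-hand sides, the linearization at every solution exists and is onto, and the solutions form a $C^1$ manifold of dimension $k$. If the nonlinearity is strictly differentiable almost everywhere, this set of right-hand sides is residual. We also show that, for every strongly monotone Lipschitzian system $-\operatorname{div}a(\cdot,\nabla u)=z$, adding a fixed force, arbitrarily small in $H^{-1}$, makes the solution operator continuously differentiable from $L_2$ to $H^1_0$.

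*Keywords:* Nonsmooth analysis, integral functionals, superposition operators, Sard's theorem, strong regularity, laminates

*2020 Mathematics Subject Classification:* 49J52, 58B15, 47H30, 35J62, 35B27

## 1. Introduction

Smale [17] proved that the regular values of a Fredholm map of index $k\ge0$ and class $C^{k+1}$ form a residual set. This is the standard way to show that the solutions of a boundary value problem are generically nondegenerate, or form a manifold when parameters are present [15]. The smoothness assumption can hardly be weakened. In finite dimensions $C^{k,1}$ is enough [3], but for $k\ge1$ the class $C^k$ is not [19]; see [1] for the level sets of Lipschitzian maps. Accordingly, the nonsmooth versions known to us either concern index at most zero, as in [16], or assume additional structure such as semialgebraicity [5].

Function spaces seem at first to make the matter worse. Giner [7, Corollary 3.2] showed that over an atomless measure the limiting and Clarke subdifferentials of a Lipschitzian integral functional $I_f$ coincide, and consist of all selections of $\partial^Cf$. The reason is that small, rapid oscillations of the argument produce every average of nearby derivatives. If $\partial^Cf\equiv[-1,1]$, these subdifferentials are as large as possible at every point.

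We show that the same oscillations can be used to remove the nonsmoothness. By superposing infinitely many of them we find, near any given point, a point $y$ such that $I_f$ is of class $C^1$ along the whole affine space $y+Z$, where $Z$ is a given compactly embedded space of bounded functions. An analogous statement holds for the solution operator of an elliptic system whose principal part is only Lipschitzian (Theorem 3.2). The construction can be arranged so that $y$ is also a regular value. This gives a Sard–Smale theorem in every index for arbitrary Lipschitzian integrands, for the two classes of equations described in the abstract (Theorem 3.1). It applies in particular to optimality systems with arbitrary pointwise convex constraints (Corollary 3.4). The theorem is false when the measure has an atom.

Smoothing by oscillation has a long history, and we borrow from it. It is the principle of dither in feedback control [21]. Catellier and Gubinelli [4], Galeati and Gubinelli [6], and Harang and Perkowski [8] showed that adding an irregular path to a rough differential equation can make its flow differentiable, and even smooth. The Hammerstein half of Theorem 3.2 is close to their results. Armstrong and Dario [2] used random fluctuations and Lusin's theorem to show that a uniformly convex $C^{1,1}$ lattice potential has a $C^2$ surface tension.

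In the elliptic problem the force cannot simply translate the argument of the nonlinearity, since the oscillation of $\nabla u$ is determined by the nonsmooth equation itself. We compute this oscillation with the laminates of homogenization theory [13], and show that $n$ successive laminated forces turn a strongly monotone Lipschitzian flux into a $C^\infty$ one. An iteration at Lebesgue points, in the spirit of the Lusin–Menchoff theorem, then transfers regularity from the averaged equations to the original equation.

Section 2 fixes the setting, Section 3 states the results, and Section 4 contains the proofs.

## 2. Preliminaries

Throughout, $(\Omega,\mathcal S,\mu)$ is a finite, complete, atomless measure space, $E$ and $E'$ are Euclidean spaces, $d=\dim E$, and $k\ge0$ is an integer.

A *Lipschitzian integrand* is a map $f:\Omega\times E\to E'$, measurable in $\omega$, such that $f(\cdot,0)\in L_2$ and all the maps $f_\omega=f(\omega,\cdot)$ have a common Lipschitz constant $\ell$. We write $f(u)$ for $\omega\mapsto f_\omega(u(\omega))$. The derivative in $e$ is denoted by $Df$, and is set equal to $0$ where it does not exist. It is jointly measurable.

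**Definition 2.1.** The integrand $f$ is *(strictly) differentiable along* $u$ if $f_\omega$ is (strictly) differentiable at $u(\omega)$ for almost every $\omega$. It is *essentially smooth* if, for almost every $\omega$, the map $f_\omega$ is strictly differentiable almost everywhere in $E$.

Integrands which are $C^1$, piecewise $C^1$ or semialgebraic in $e$ are essentially smooth.

We study the equation $\Phi(u,\lambda)=y$, where $\Phi:X\times\mathbb R^k\to Y$ has one of the following two forms.

**Problem (H).** Here $X=Y=L_2(\Omega,E)$, $T$ is the identity, and
$$\Phi(u,\lambda)=u+G(Kf(u),\lambda).$$
The map $f$ is a Lipschitzian integrand, and $K$ is a compact linear operator from $L_2(\Omega,E')$ to a Banach space $W$. The map $G:W\times\mathbb R^k\to Z$ is of class $C^{k+1}$, where $Z$ is a separable Banach space embedded continuously in $L_\infty(\Omega,E)$ and compactly in $Y$.

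**Problem (E).** Here $\Omega\subset\mathbb R^n$ is a bounded $C^\infty$ domain with Lebesgue measure, $E=\mathbb R^{m\times n}$, $X=H^1_0(\Omega,\mathbb R^m)$, $Y=H^{-1}(\Omega,\mathbb R^m)$, $T=\nabla$, and
$$\Phi(u,\lambda)=-\operatorname{div}a(\nabla u)+h(\nabla u)+b(\cdot,u,\lambda).$$
The pair $f=(a,h):\Omega\times E\to E\times\mathbb R^m$ is a Lipschitzian integrand, and for some $\alpha>0$
$$\langle a_\omega(e)-a_\omega(\tilde e),e-\tilde e\rangle\ge\alpha|e-\tilde e|^2\qquad\text{for all }\omega,e,\tilde e.\tag{1}$$
The function $b$ is $C^\infty$ on $\overline\Omega\times\mathbb R^m\times\mathbb R^k$. For $\lambda$ in bounded sets, it satisfies $|D_ub|\le C$ and $|D_\lambda b|\le C(1+|u|)$.

For Problem (E) we shall use the following condition.

$(\mathcal R)$ *Either $k=0$, or else $f$ does not depend on $\omega$ and one has $m=1$ or $n\le2$.*

If $f$ is differentiable along $Tu$, dominated convergence shows that $\Phi$ is Gâteaux differentiable at $(u,\lambda)$.

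**Definition 2.2.** A point $y\in Y$ is a *regular value* of $\Phi$ if, for every $(u,\lambda)\in\Phi^{-1}(y)$, the integrand $f$ is differentiable along $Tu$ and $D\Phi(u,\lambda)$ is onto. When $k=0$, a solution $u$ is *strongly regular* (compare [14]) if the solution map has a single-valued Lipschitzian localization around $(y,u)$.

Besides linear elliptic theory and the Hardy–Littlewood maximal inequality, we use three classical results.

**(S)** The regular values of a $C^{k+1}$ Fredholm map of index $k$ between separable Banach spaces are dense [17].

**(M)** Let $\Omega$ be as in (E), and let $A$ be a measurable field with $|A|\le\ell$ and $\langle Ae,e\rangle\ge\alpha|e|^2$. There are $q>2$ and $C$, independent of $A$, such that the solution $v\in H^1_0$ of $-\operatorname{div}(A\nabla v)=z$ satisfies $\|\nabla v\|_q\le C\|z\|_\infty$. This is Meyers' estimate [11]; its proof, by perturbation of the Laplacian, also covers systems.

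**(Reg)** Let $\Omega$ be as in (E), with $m=1$ or $n\le2$. Let $a:E\to E$ be $C^\infty$, Lipschitzian and strongly monotone. If $u\in H^1_0$ and $|\operatorname{div}a(\nabla u)|\le C(1+|u|+|\nabla u|)$, then $\nabla u$ is Hölder continuous on $\overline\Omega$. See [9, Chapter 4] and [10] for $m=1$, and [12], [18] for $n=2$. The case $n=1$ is elementary.

## 3. Main results

Manifolds are allowed to be empty.

**Theorem 3.1.** *Consider Problem* (H)*, or Problem* (E) *under condition $(\mathcal R)$. There is a dense set of points $y\in Y$ such that $y$ is a regular value of $\Phi$ and $\Phi^{-1}(y)$ is a $k$-dimensional $C^1$ submanifold of $X\times\mathbb R^k$. If $k=0$, then for these $y$ every bounded set contains only finitely many solutions.*

The next theorem does not require $(\mathcal R)$.

**Theorem 3.2.** (a) *Let $f$ and $Z$ be as in* (H)*. For a dense set of $y\in L_2(\Omega,E)$, the map $z\mapsto f(y+z)$ is of class $C^1$ from $Z$ to $L_2(\Omega,E')$. In particular, the integral functional $z\mapsto\int_\Omega f(y+z)\,d\mu$ is of class $C^1$ on $Z$.*

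(b) *Let $\Omega$ and $a$ be as in* (E)*, and let $Q(y)\in H^1_0$ be the solution of $-\operatorname{div}a(\nabla u)=y$. For a dense set of $y\in H^{-1}$, the map $z\mapsto Q(y+z)$ is of class $C^1$ from $L_2(\Omega,\mathbb R^m)$ to $H^1_0$.*

**Theorem 3.3.** *Under the assumptions of Theorem 3.1, suppose that $f$ is essentially smooth. Then the conclusions of Theorem 3.1 hold for all $y$ in a dense $G_\delta$ subset of $Y$. If $k=0$, then for these $y$ every solution is strongly regular.*

**Corollary 3.4.** *Let $G$ and $K$ be as in* (H)*, with $E'=E$. Let $M:\Omega\rightrightarrows E$ be a measurable multifunction with closed convex values and a square integrable selection. For a dense set of $y\in L_2(\Omega,E)$, the pairs $(v,\lambda)$ satisfying*
$$y\in v+G(Kv,\lambda)+N_M(v)\quad\text{almost everywhere}$$
*form a $k$-dimensional $C^1$ submanifold of $L_2(\Omega,E)\times\mathbb R^k$. If the sets $M(\omega)$ are semialgebraic, this holds on a dense $G_\delta$ set, on which, for $k=0$, all solutions are strongly regular.*

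Here $N_M$ is the pointwise normal cone. This inclusion is the usual form of the optimality system of a control problem with a quadratic control cost, tilted by $y$.

**Remark 3.5.** The following examples show the role of the assumptions. Let $w\in C^1(\mathbb R^2)$ have compact support and critical values covering $[0,1]$, as in [19].

(i) *Atoms must be excluded.* Let $\Omega$ be a single point. Then $\Phi(u,\lambda)=(u_1-\lambda,u_2-|u_1|)$ has the form (H), and each of its level sets has a corner. The map $\Phi(u,\lambda)=(u_1-\lambda,w(u_1))$, with $u\in\mathbb R^2\times\mathbb R$ and $\lambda\in\mathbb R^2$, also has this form, and its critical values have interior points.

(ii) *Smoothness in $\lambda$ is needed.* If $\mu(\Omega)=1$ and $\Phi(u,\lambda)=u-\int u\,d\mu+w(\lambda)$, then every $y$ with $\int y\,d\mu\in[0,1]$ is a critical value.

(iii) *In Theorem 3.1, "dense" cannot be replaced by "residual".* Let $f:\mathbb R\to\mathbb R$ be a contraction which is differentiable at no point of some dense $G_\delta$ set $N$ [20]. The functions with values in $N$ are residual in $L_2(0,1)$. Since $u\mapsto u+\int_0^1f(u)$ is a homeomorphism, its regular values form a meagre set.

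We do not know whether $(\mathcal R)$ can be dropped from Theorem 3.1.

## 4. Proofs

We first put the two problems in a common form. In (H), let $Q$ be the identity and let $S(y)=Kf(y)$.

In (E), let $Q$ be as in Theorem 3.2(b); by (1) it is a bi-Lipschitzian bijection from $Y$ to $X$. Choose $p>2$ such that $H^1_0\subset L_p$ compactly. Choose a separable Hilbert space $Z$ with compact embeddings $L_2\subset Z\subset H^{-1}$, for instance the interpolation space halfway between them. Put
$$W=L_p\times Z,\qquad S(y)=\big(Q(y),h(\nabla Q(y))\big),\qquad G((u,z),\lambda)=z+b(\cdot,u,\lambda).$$
Since $p>2$, the assumptions on $b$ make $G:W\times\mathbb R^k\to Z$ of class $C^1$.

In both cases $S:Y\to W$ and $\xi:=TQ:Y\to L_2(\Omega,E)$ are Lipschitzian. Define $\Psi_y:Z\times\mathbb R^k\to Z$ by
$$\Psi_y(z,\lambda)=z+G(S(y+z),\lambda).$$
The map
$$(z,\lambda)\mapsto(Q(y+z),\lambda)\tag{2}$$
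is a homeomorphism from $\Psi_y^{-1}(0)$ onto $\Phi^{-1}(y)$. Indeed, $z$ is recovered continuously as $-G(Kf(u),\lambda)$ in (H), and as $-h(\nabla u)-b(\cdot,u,\lambda)$ in (E).

Let $\mathcal A$ be the set of measurable fields $A:\Omega\to\mathcal L(E,E')$ with $|A|\le\ell$. In (E) we also require the first component of $A$ to satisfy (1). Replacing $f$ by the linear integrand $A$ defines bounded linear operators $Q_A$ and $S_A$ on $Y$. Their restrictions to $Z$ are compact.

**Lemma 4.1.** (i) *The restrictions to $Z$ of $Q_A$, $ATQ_A$ and $S_A$ depend uniformly continuously, in operator norm, on $A\in(\mathcal A,\|\cdot\|_1)$.*

(ii) *Suppose that $f$ is differentiable along $\xi(y)$, and let $A=Df(\xi(y))$. Then $Q_A$, $ATQ_A$ and $S_A$ are the Gâteaux derivatives at $y$ of $Q$, $f(\xi(\cdot))$ and $S$.*

(iii) *If the differentiability along $\xi(y)$ is strict, then*
$$S(y'+z)-S(y')-S_Az=o(\|z\|_Z)\qquad\text{as }(y',z)\to(y,0)\text{ in }Y\times Z.$$

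*Proof of Lemma 4.1.* (i) Applied to $z$, each of the three differences of operators is bounded by $C\|(A-A')TQ_Az\|_2$. In (H) the claim follows because $Z\subset L_\infty$.

In (E), let $\varepsilon>0$. By compactness, each $z$ in the unit ball of $Z$ can be written as $z_0+z_1$ with $\|z_0\|_\infty\le C_\varepsilon$ and $\|z_1\|_Y\le\varepsilon$. By (M),
$$\|(A-A')TQ_Az\|_2\le C\varepsilon+CC_\varepsilon\|A-A'\|_{2q/(q-2)}.$$
Since the fields are uniformly bounded, (i) follows.

(ii), (iii) Put $u=Q(y')$, $v=Q_Az$ and $\varrho=f(Tu+Tv)-f(Tu)-ATv$. Then $Q^{-1}(u+v)=y'+z+O(\|\varrho\|_2)$. Hence the three remainders at $(y',z)$ are $O(\|\varrho\|_2)$. For (ii), take $y'=y$, replace $z$ by $tz$, and use dominated convergence. In (iii), the ratio $|\varrho|/|Tv|$ is bounded and tends to $0$ in measure, while $Tv/\|z\|_Z$ stays in a compact subset of $L_2$. Thus $\|\varrho\|_2=o(\|z\|_Z)$. $\square$

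Call $y$ a *smoothing point* if $f$ is differentiable along $\xi(y+z)$ for every $z\in Z$, and $z\mapsto Df(\xi(y+z))$ is continuous from $Z$ to $L_1$.

**Lemma 4.2.** *At a smoothing point $y$, the conclusions of Theorem 3.2 hold and $\Psi_y$ is a $C^1$ Fredholm map of index $k$. Moreover, $y$ is a regular value of $\Phi$ if and only if $0$ is a regular value of $\Psi_y$. In that case the conclusions of Theorem 3.1 hold at $y$.*

*Proof of Lemma 4.2.* The first assertion follows from Lemma 4.1. At a solution,
$$D\Phi\,(Q_A\zeta,\dot\lambda)=\zeta+DG\,(S_A\zeta,\dot\lambda),\qquad\zeta\in Y.$$
The restriction of the right side to $Z\times\mathbb R^k$ is $D\Psi_y$. Since $DG$ takes its values in $Z$, one of these operators is onto exactly when the other is.

If $0$ is a regular value, then $\Psi_y^{-1}(0)$ is a $k$-dimensional $C^1$ manifold. The map (2) is a $C^1$ immersion of this manifold and a homeomorphism onto $\Phi^{-1}(y)$, so it is an embedding. Finally, the formulas for $z$ following (2) show that bounded sets of solutions are relatively compact. For $k=0$ they are therefore finite. $\square$

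The next proposition describes one round of averaging.

**Proposition 4.3.** *There is a constant $C$ such that, for every $\delta\in(0,1]$, there are an integrand $f^\delta$ and a net $(\eta_\iota)$ in $Y$, with $\|\eta_\iota\|\le C\delta$, having the following properties.*

(a) *$f^\delta$ satisfies the assumptions made on $f$, possibly with other constants. It is $C^\infty$ in $e$, and its derivatives of each positive order are bounded on $\Omega\times E$. It is independent of $\omega$ if $f$ is.*

(b) *For every $y\in Y$ we have $S(y+\eta_\iota)\to S^\delta(y)$, where the superscript $\delta$ marks the objects built from $f^\delta$.*

(c) *For every $y\in Y$ and every real Lipschitzian integrand $g\ge0$,*
$$\limsup_\iota\int_\Omega g(\xi(y+\eta_\iota))\,d\mu\le C\delta^{-d}\int_\Omega\int_Eg\,de\,d\mu.$$

*Proof of Proposition 4.3.* Let $\rho_\delta$ be a standard even mollifier supported in the closed ball $\mathbb B_\delta$ of radius $\delta$. It is taken on $E$ in case (H), and on $\mathbb R^m$ in case (E). Let $\vartheta:\mathbb R\to\mathbb B_\delta$ be a $1$-periodic Borel function whose distribution over one period has density $\rho_\delta$.

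Suppose that $\tau:\Omega\to\mathbb R$ has an absolutely continuous distribution, and put $\theta_N=\vartheta(N\tau)$. Then, for $\Gamma\in L_1(\Omega,C(\mathbb B_\delta))$,
$$\int_\Omega\Gamma(\omega,\theta_N(\omega))\,d\mu\longrightarrow\int_\Omega\int\Gamma(\omega,\theta)\rho_\delta(\theta)\,d\theta\,d\mu.\tag{3}$$
For products $\varphi(\omega)\psi(\theta)$ this is the Riemann–Lebesgue lemma for periodic functions. The general case follows by density.

In case (H), such a $\tau$ exists because $\mu$ is atomless. Take $\eta_N=\theta_N$ and $f^\delta_\omega=f_\omega*\rho_\delta$. Then (a) is clear, and (b) and (c) follow from (3) and the compactness of $K$.

In case (E) we treat one column at a time. Write $e=(e^1,\dots,e^n)$ and $a=(a^1,\dots,a^n)$ by columns. Fix $i$, write $e=(e^i,e')$, and omit $\omega$.

The map $s\mapsto a^i(s,e')$ is a strongly monotone Lipschitzian bijection of $\mathbb R^m$. Its inverse $U(\sigma,e')$ is strongly monotone in $\sigma$ and Lipschitzian in both variables. The same is true of
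$$\overline U(\sigma,e')=\int U(\sigma+\theta,e')\rho_\delta(\theta)\,d\theta.$$
Hence the equation $\overline U(V(e),e')=e^i$ defines a Lipschitzian map $V$. All these constants are independent of $\delta$ and $\omega$. The inverses are measurable in $\omega$, being limits of contraction iterations. Put
$$P(e,\theta)=\big(U(V(e)+\theta,e'),\,e'\big),\qquad(\mathcal L_ig)(e)=\int g(P(e,\theta))\rho_\delta(\theta)\,d\theta.$$
By construction,
$$\int P(e,\theta)\rho_\delta(\theta)\,d\theta=e,\qquad a^i(P(e,\theta))=V(e)+\theta,\qquad|P(e,\theta)-e|\le2\delta/\alpha.\tag{4}$$

Thus $\mathcal L_i$ preserves Lipschitzian integrands. It also preserves (1). To see this, let $\Delta$ denote the difference between the values at two points $e$ and $\tilde e$. The $i$-th column of $\Delta a(P)$ and all the other columns of $\Delta P$ are independent of $\theta$. Therefore
$$\langle\Delta\mathcal L_ia,\Delta e\rangle=\int\langle\Delta a(P),\Delta P\rangle\rho_\delta\,d\theta\ge\alpha\int|\Delta P|^2\rho_\delta\,d\theta\ge\alpha|\Delta e|^2.$$
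For $g\ge0$, the substitution $\theta=a^i(s,e')-V(e)$ gives
$$(\mathcal L_ig)(e)\le C\delta^{-m}\int_{\mathbb R^m}g(s,e')\,ds.\tag{5}$$

**Lemma 4.4.** *Let $\theta_N(\omega)=\vartheta(N\omega_i)$ and $\eta^i_N=-\partial_i\theta_N$. Given $y\in H^{-1}$, let $u_N,u\in H^1_0$ solve*
$$-\operatorname{div}a(\nabla u_N)=y+\eta_N^i,\qquad-\operatorname{div}(\mathcal L_ia)(\nabla u)=y.$$
*Then $\int g(\nabla u_N)\,d\mu\to\int(\mathcal L_ig)(\nabla u)\,d\mu$ for every real Lipschitzian integrand $g$.*

*Proof of Lemma 4.4.* Let $[\theta]$ be the matrix whose $i$-th column is $\theta$ and whose other columns vanish. By (4),
$$P(\nabla u,\theta)=\nabla u+[\Gamma(\cdot,\theta)],\qquad a(P(\nabla u,\theta))=(\mathcal L_ia)(\nabla u)+[\theta]+\Sigma(\cdot,\theta).$$
Here $\Gamma$ and $\Sigma$ are bounded, continuous in $\theta$, and have mean zero for $\rho_\delta$. The $i$-th column of $\Sigma$ is zero. Both functions can be approximated in $L_2(\Omega,C(\mathbb B_\delta))$ by finite sums of products $\varphi(\omega)\psi(\theta)$, where $\varphi\in C_c^\infty(\Omega)$ and $\psi$ has the same mean and column properties.

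For a product approximating $\Gamma$, the field $\varphi[\psi(\theta_N)]$ differs by $O(1/N)$ from the gradient of
$$N^{-1}\varphi(\omega)\int_0^{N\omega_i}\psi(\vartheta(t))\,dt.$$
For a product approximating $\Sigma$, we have $\operatorname{div}(\varphi\,\psi(\theta_N))=\psi(\theta_N)\nabla\varphi$. This tends to $0$ weakly in $L_2$, hence strongly in $H^{-1}$.

Consequently, the field $\Xi_N=P(\nabla u,\theta_N)$ satisfies $\|\Xi_N-\nabla w_N\|_2\to0$ for suitable $w_N\in H^1_0$, and $-\operatorname{div}a(\Xi_N)=y+\eta^i_N+o(1)$ in $H^{-1}$. Since $a$ and $Q$ are Lipschitzian, $\|\nabla u_N-\Xi_N\|_2\to0$. The conclusion follows from (3). $\square$

Now apply $\mathcal L_1,\dots,\mathcal L_n$ in this order, building each operator from the flux produced by the preceding ones. Set $f^\delta=\mathcal L_n\cdots\mathcal L_1f$.

**Lemma 4.5.** *The integrand $f^\delta$ is $C^\infty$ in $e$. Its derivatives of each positive order have bounds which depend on $f$ only through $\alpha$ and $\ell$.*

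*Proof of Lemma 4.5.* Fix $\omega$. Mollification of $f$ preserves $\alpha$ and $\ell$, and all the operations above are continuous for uniform convergence. It therefore suffices to prove the bounds for smooth $f$.

We prove the following implication: if the derivatives of all orders of $Df$ in the variables $e^1,\dots,e^{i-1}$ are bounded, then so are those of $D(\mathcal L_if)$ in the variables $e^1,\dots,e^i$. The new bounds depend only on the old ones and on $\alpha,\ell,\delta$. For $i=1$ the hypothesis is just $|Df|\le\ell$, so $n$ applications prove the lemma.

Put
$$\bar f(\sigma,e')=\int f(U(\sigma+\theta,e'),e')\rho_\delta(\theta)\,d\theta,$$
so that $(\mathcal L_if)(e)=\bar f(V(e),e')$. By implicit differentiation, each entry of $D\overline U$ and of $D\bar f$ has the form
$$\int\Theta\big(Df(U(\sigma+\theta,e'),e')\big)\rho_\delta(\theta)\,d\theta,$$
where $\Theta$ is a rational function with denominator $\det D_sa^i\ge\alpha^m$. The substitution $s=U(\sigma+\theta,e')$ turns this integral into
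$$\int_{\mathbb R^m}\Theta(Df(s,e'))\,\det D_sa^i(s,e')\;\rho_\delta\big(a^i(s,e')-\sigma\big)\,ds.$$
The new integrand vanishes outside a set of diameter at most $2\delta/\alpha$. Differentiating it in $\sigma,e^1,\dots,e^{i-1}$ involves only derivatives which are bounded by hypothesis. Hence $D\overline U$ and $D\bar f$ have bounded derivatives of all orders in these variables.

Finally, $DV(e)$ and $D(\mathcal L_if)(e)$ are rational functions of $(D\overline U,D\bar f)(V(e),e')$. Their denominator $\det D_\sigma\overline U$ is bounded below. Differentiating these expressions in $e^1,\dots,e^i$ involves only the derivatives just estimated and lower order derivatives of $DV$ in the same variables. Induction on the order gives the required bounds. $\square$

*End of the proof of Proposition 4.3.* Assertion (a) is now established. Let $\eta_\iota=\eta^1_{N_1}+\dots+\eta^n_{N_n}$, so that $\|\eta_\iota\|_{H^{-1}}\le C\delta$. We take the net corresponding to the iterated limit in which first $N_1\to\infty$, then $N_2\to\infty$, and so on. Applying Lemma 4.4 $n$ times gives
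$$\int g(\xi(y+\eta_\iota))\,d\mu\to\int(\mathcal L_n\cdots\mathcal L_1g)(\xi^\delta(y))\,d\mu.$$
Together with (5), used $n$ times, this proves (c).

Now take $g=\langle\varphi,e\rangle$ and $g=\langle\varphi,h\rangle$ with $\varphi$ bounded. We find that the bounded nets $Q(y+\eta_\iota)$ and $h(\xi(y+\eta_\iota))$ converge weakly, in $H^1_0$ and in $L_2$, to the two components of $S^\delta(y)$. The compact embeddings give (b). $\square$

We shall use (b) and (c) uniformly. The ball $B_j=\{z\in Z:\|z\|_Z\le j\}$ is totally bounded in $Y$, and $S,\xi$ are Lipschitzian. Hence the convergence in (b) is uniform on $y+B_j$. For the same reason,
$$\limsup_\iota\,\sup_{z\in B_j}\int g_z(\xi(y+z+\eta_\iota))\,d\mu\le C\delta^{-d}\sup_{z\in B_j}\iint g_z\,de\,d\mu,\tag{6}$$
provided that the integrands $g_z\ge0$ have a common Lipschitz constant and that $\int\sup_e|g_z-g_{z'}|\,d\mu$ is bounded by a multiple of $\|z-z'\|_Y$.

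**Lemma 4.6.** *Under the assumptions of Theorem 3.1, the regular values of $\Phi^\delta$ are dense in $Y$.*

*Proof of Lemma 4.6.* Every point is a smoothing point for $f^\delta$, so Lemma 4.2 applies. The map $\Psi^\delta_y$ is of class $C^{k+1}$ in case (H), because $Z\subset L_\infty$, and also in case (E) when $k=0$. Since
$$\Psi^\delta_{y+\zeta}(z,\lambda)=\Psi^\delta_y(z+\zeta,\lambda)-\zeta\qquad(\zeta\in Z),$$
the claim follows from (S) in these cases.

In the remaining case fix $q>\max(n,2)$. By linear elliptic theory, $\Phi^\delta$ restricts to a $C^\infty$ Fredholm map of index $k$ from $(W^{3,q}\cap H^1_0)\times\mathbb R^k$ to $W^{1,q}$. By (S), the regular values of this restriction are dense in $W^{1,q}$, hence in $H^{-1}$.

Let $y$ be one of them, and let $(u,\lambda)\in H^1_0\times\mathbb R^k$ be any solution. By (Reg), $\nabla u$ is Hölder continuous. The Schauder and $L_q$ estimates then give $u\in W^{3,q}$. The range of $D\Phi^\delta(u,\lambda)$ in $H^{-1}$ therefore contains $W^{1,q}$. This range is closed, since the operator is Fredholm, so it is all of $H^{-1}$. $\square$

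**Proof of Theorems 3.1 and 3.2.** We omit $\omega$ from the notation. Let $F_r(e)$ be the mean of $Df$ over the ball $B(e,r)\subset E$. For a matrix $L$, let $\beta_r(e,L)$ be the mean of $|Df-L|$ over the same ball, and put
$$o_r(e)=\beta_r(e,F_r(e)).$$
For $|L|\le\ell$ these functions are bounded by $2\ell$ and are $(C/r)$-Lipschitzian in $e$. By Lebesgue's differentiation theorem, $F_r\to Df$ and $o_r\to0$ almost everywhere on $\Omega\times E$ as $r\to0$.

Fix $y_0\in Y$ and $r_0\in(0,1]$, and let $\varepsilon_0=1$. We construct points $y_j$ and positive numbers $\varepsilon_j,r_j$. Write
$$\xi_j=\xi(y_j+z),\qquad L_j=F_{r_j}(\xi_j);$$
both depend on $z\in Z$. Below, constants $C$ do not depend on $j$ or on the choices made. The induction hypothesis, trivial for $j=0$, is
$$\int o_{r_j}(\xi_j)\,d\mu\le C\varepsilon_j^{2d+2}\qquad(z\in B_j).\tag{7}$$
Given $y_j,\varepsilon_j,r_j$, apply Proposition 4.3 with $\delta=\varepsilon_jr_j$.

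*Step 1: a regular value of the averaged problem.* By Lemma 4.6, choose a regular value $y'$ of $\Phi^\delta$ with $\|y'-y_j\|\le\delta$. Put $R_j(z)=S^\delta(y'+z)$. There is $\gamma_j\in(0,1]$ with the following property:

$(*)$ If $R:Z\to W$ is $C^1$, and both $\|R-R_j\|$ and $\|DR-DR_j\|$ are at most $\gamma_j$ on $B_j$, then the map $z+G(R(z),\lambda)$ has a surjective derivative at each of its zeros with $z\in B_j$, $|\lambda|\le j$.

Otherwise there would be maps converging to $R_j$ in this sense, with nonregular zeros $(z_\nu,\lambda_\nu)$. Since $R_j(B_j)$ is relatively compact, the equation shows that a subsequence converges to a zero of $\Psi^\delta_{y'}$. The derivatives then converge in norm to a surjective operator. This is impossible, because surjectivity is an open condition.

For Theorem 3.2 alone, Lemma 4.6 and $(*)$ are not needed: take $y'=y_j$ and $\gamma_j=1$.

*Step 2: the next scales.* By Lemma 4.1(i), choose $\varepsilon_{j+1}\le\varepsilon_j/2$ such that, for $A,A'\in\mathcal A$,
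$$\|A-A'\|_1\le\varepsilon_{j+1}^{1/2}\quad\Longrightarrow\quad\|S_A-S_{A'}\|_{\mathcal L(Z,W)}\le\gamma_j/3.\tag{8}$$

Next choose $s_j\le r_j/2$ such that, for every $r\in(0,s_j]$,
$$\limsup_\iota\sup_{z\in B_{j+1}}\int\big(o_r+|F_r-F_{s_j}|\big)\big(\xi(y'+z+\eta_\iota)\big)\,d\mu<\varepsilon_{j+1}^{2d+2}.\tag{9}$$
To see that this is possible, note that the arguments are bounded in $L_2$. Multiplying the integrand by a Lipschitzian cutoff, equal to $1$ on a large ball of $E$, therefore causes an arbitrarily small error, uniformly in $r$ and $s_j$. After this cutoff, the integral over $\Omega\times E$ tends to $0$ as $r\le s_j\to0$, and (6) applies.

By Lemma 4.1(i) for $f^\delta$, the derivative $DR_j$ is uniformly continuous. Choose $t_j\in(0,\varepsilon_{j+1}s_j]$ such that
$$\|DR_j(z)-DR_j(z')\|\le\gamma_j/3\qquad\text{whenever }\|z-z'\|_Z\le t_j.\tag{10}$$
Finally, put $r_{j+1}=\min\{s_j,(\gamma_jt_j/6)^2\}$.

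*Step 3: the intermediate scales.* For $z\in B_j$ define
$$M_j(e)=\sup\{\beta_s(e,L_j):r_{j+1}/2\le s\le r_j/2\},\qquad g_z(e)=\chi\big(|e-\xi_j|/r_j\big)M_j(e).$$
Here $\chi$ is a Lipschitzian function with values in $[0,1]$, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. The family $(g_z)$ is admissible in (6).

Where $g_z\ne0$, all the balls in the definition of $M_j$ lie in $B(\xi_j,r_j)$. Hence $g_z$ is bounded by the maximal function of $|Df-L_j|\,1_{B(\xi_j,r_j)}$. The Cauchy–Schwarz inequality, the $L_2$ maximal inequality and the bound $|Df-L_j|\le2\ell$ give
$$\int_Eg_z\,de\le Cr_j^d\,o_{r_j}(\xi_j)^{1/2}.$$
By (7), the right side of (6) is therefore at most
$$C(\varepsilon_jr_j)^{-d}\,r_j^d\,\varepsilon_j^{d+1}=C\varepsilon_j.$$
Moreover, $\|\xi(y'+z+\eta_\iota)-\xi_j\|_2\le C\varepsilon_jr_j$. So, at $e=\xi(y'+z+\eta_\iota)$, the cutoff equals $1$ outside a set of measure at most $C\varepsilon_j$.

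We can thus choose one index $\iota$ such that $y_{j+1}=y'+\eta_\iota$ satisfies
$$\int M_j(\xi_{j+1})\,d\mu\le C\varepsilon_j\qquad(z\in B_j),\tag{11}$$
$$\int\big(o_{r_{j+1}}+|F_{r_{j+1}}-F_{s_j}|\big)(\xi_{j+1})\,d\mu\le\varepsilon_{j+1}^{2d+2}\qquad(z\in B_{j+1}),\tag{12}$$
$$\|S(y_{j+1}+z)-R_j(z)\|\le r_{j+1}\qquad(z\in B_{j+1}).\tag{13}$$
Inequality (12) gives (7) at the next stage with constant $1$, so the constants do not accumulate. This completes the induction.

*Step 4: the limit is a smoothing point.* The points $y_j$ converge to some $y$, and
$$\|y-y_j\|\le C\varepsilon_jr_j.\tag{14}$$
In particular, $y$ is as close to $y_0$ as we wish.

Fix $z\in Z$ and put $\xi_\infty=\xi(y+z)$. By (11) and (14), almost everywhere on $\Omega$,
$$\sum_jM_j(\xi_{j+1})<\infty,\qquad\sum_j|\xi_\infty-\xi_j|/r_j<\infty.$$
Since $|L_{j+1}-L_j|\le\beta_{r_{j+1}}(\xi_{j+1},L_j)\le M_j(\xi_{j+1})$, the fields $L_j$ converge almost everywhere to a field $A(z)$, and
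$$\|A(z)-L_j\|_1\le C\varepsilon_j\qquad(z\in B_j).\tag{15}$$

Consider a point $\omega$ at which both series converge. For large $j$ and $r_{j+1}/4\le s\le r_j/4$, we have $B(\xi_\infty,s)\subset B(\xi_{j+1},2s)$. Consequently,
$$\beta_s(\xi_\infty,A(z))\le2^dM_j(\xi_{j+1})+|L_j-A(z)|.$$
These intervals cover all small $s$, so $\beta_s(\xi_\infty,A(z))\to0$ as $s\to0$.

The maps $e\mapsto s^{-1}\big(f_\omega(\xi_\infty+se)-f_\omega(\xi_\infty)\big)$ are equi-Lipschitzian and vanish at $0$. We have just shown that their derivatives converge to $A(z)(\omega)$ in $L_1$ of the unit ball. They therefore converge uniformly to this linear map. Thus $f$ is differentiable along $\xi(y+z)$, with derivative $A(z)$.

By (12) and (15), $\|A(z)-F_{s_j}(\xi_{j+1})\|_1\le C\varepsilon_{j+1}$ on $B_{j+1}$. Hence
$$\|A(z)-A(z')\|_1\le C\varepsilon_{j+1}+C\|z-z'\|_Z/s_j\qquad(z,z'\in B_{j+1}).\tag{16}$$
So $A$ is continuous and $y$ is a smoothing point. With Lemma 4.2, this proves Theorem 3.2.

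*Step 5: the limit is a regular value.* Let $R(z)=S(y+z)$, and let $j$ be large. By (16) and (8),
$$\|DR(z)-DR(z')\|\le\gamma_j/3\qquad\text{for }z,z'\in B_{j+1}\text{ with }\|z-z'\|_Z\le t_j.$$
By (13) and (14), on $B_{j+1}$ we have
$$\|R-R_j\|\le Cr_{j+1}\le r_{j+1}^{1/2}\le\gamma_jt_j/6.$$
Compare both derivatives with difference quotients of step $t_j$, using (10). On $B_j$ this gives
$$\|DR-DR_j\|\le\frac{2}{t_j}\cdot\frac{\gamma_jt_j}{6}+\frac{\gamma_j}{3}+\frac{\gamma_j}{3}=\gamma_j.$$
By $(*)$, all zeros of $\Psi_y$ with $z\in B_j$ and $|\lambda|\le j$ are regular. Since $j$ is arbitrarily large, $0$ is a regular value of $\Psi_y$. Lemma 4.2 completes the proof of Theorem 3.1. $\square$

**Proof of Theorem 3.3.** Put
$$\kappa_s(\omega,e)=\frac1s\int_s^{2s}\operatorname*{ess\,osc}_{B(e,t)}Df_\omega\;dt.$$
This is a bounded integrand, $(C/s)$-Lipschitzian in $e$. As $s\downarrow0$ it decreases to a function $\kappa_0$, which vanishes exactly at the points where $f_\omega$ is strictly differentiable.

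Since $f$ is essentially smooth, $\kappa_s\to0$ almost everywhere. We may therefore add $\kappa_{s_j}$ to the integrands in (9) and (12). By (14), each point $y$ constructed in this way satisfies
$$\int\kappa_{s_j}(\xi(y+z))\,d\mu\le C\varepsilon_{j+1}\qquad(z\in B_{j+1}).\tag{17}$$
In particular, $f$ is strictly differentiable along every $\xi(y+z)$.

For $i\ge1$, let $O_i$ be the interior of the set of points $\tilde y$ with the following two properties.

1. For every $z\in B_i$, $\int\kappa_0(\xi(\tilde y+z))\,d\mu\le1/i$.
2. The operator $D\Psi_{\tilde y}(z,\lambda)$ is onto whenever $\Psi_{\tilde y}(z,\lambda)=0$, $z\in B_i$, $|\lambda|\le i$, and $f$ is differentiable along $\xi(\tilde y+z)$.

We claim that each constructed point $y$ lies in $O_i$. The first property holds near $y$ by (17) with $j$ large, since $\kappa_{s_j}$ is Lipschitzian.

Suppose that the second property fails at points $\tilde y_\nu\to y$, with zeros $(z_\nu,\lambda_\nu)$. Along a subsequence, $(z_\nu,\lambda_\nu)$ converges in $Y\times\mathbb R^k$. By the equation, it then converges in $Z\times\mathbb R^k$ to a zero $(z,\lambda)$ of $\Psi_y$. Strict differentiability gives $Df(\xi(\tilde y_\nu+z_\nu))\to Df(\xi(y+z))$ in measure. By Lemma 4.1, the operators $D\Psi_{\tilde y_\nu}(z_\nu,\lambda_\nu)$ converge in norm to a surjective operator, a contradiction.

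Thus $\bigcap_iO_i$ is a dense $G_\delta$ set. Let $y$ be any point of it. By the first property, $f$ is strictly differentiable along every $\xi(y+z)$. This also gives continuity in measure of the derivatives, so $y$ is a smoothing point. By the second property, $0$ is a regular value of $\Psi_y$. Lemma 4.2 applies.

Finally, let $k=0$, let $\Psi_y(\bar z)=0$, and put $\Lambda=D\Psi_y(\bar z)$, which is invertible. By Lemma 4.1(iii), for $y'$ near $y$ the maps $z\mapsto z-\Lambda^{-1}\Psi_{y'}(z)$ are uniform contractions of a small ball about $\bar z$. They are Lipschitzian in $y'$, so their unique fixed point $z(y')$ is Lipschitzian too. By the formulas following (2), $Q(y'+z(y'))$ is the only solution of $\Phi(u)=y'$ near $Q(y+\bar z)$. This is strong regularity. $\square$

**Proof of Corollary 3.4.** Let $f_\omega$ be the metric projection onto $M(\omega)$. It is a Lipschitzian integrand, and it is essentially smooth when the sets $M(\omega)$ are semialgebraic.

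The inclusion is equivalent to $v=f(y-G(Kv,\lambda))$. Its solution set is therefore the image of $\Psi_y^{-1}(0)$ under $(z,\lambda)\mapsto(f(y+z),\lambda)$. At the points $y$ obtained above, this map is $C^1$. On $\Psi_y^{-1}(0)$ it has the $C^1$ left inverse $(v,\lambda)\mapsto(-G(Kv,\lambda),\lambda)$, so it is an embedding. In the semialgebraic case with $k=0$, the local solution map is $y'\mapsto f(y'+z(y'))$, which is Lipschitzian. $\square$
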